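\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\jac}{Jac}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Convergence of stochastic and nonsmooth optimizers\\ implies Lyapunov exponent filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

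\begin{abstract}
Bolte, Le and Pauwels proved that an optimizer given by one $C^1$ definable map generically converges only to points where its Jacobian has spectral radius at most one. We extend this principle to arbitrary sequences of updates from a definable family. This covers every order of mini-batches, and the updates may be discontinuous away from the limit. Outside a countable set of step sizes (finite for finitely many updates) and a set of initializations of Hausdorff codimension at least one, a convergent run has a nonpositive Lyapunov exponent. No invariant splitting, spectral gap, or assumption on the law of the mini-batches is needed. In place of a stable manifold theorem we prove an estimate of Yomdin type in which definability replaces infinite smoothness. Examples show that definability and regularity at the limit cannot be dropped, and that the exceptional initializations need not lie on countably many hypersurfaces. We deduce constraints on the limiting Hessians of stochastic gradient and momentum methods, without assuming that the minimizers form a manifold.
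\end{abstract}

\section{Introduction}

The step size of an optimizer restricts the minimizers that it can reach. This observation underlies the study of implicit bias through stability \cite{wu} and of the edge of stability \cite{cohen}. Bolte, Le and Pauwels \cite{blp} turned it into a general theorem on recursions $x_{k+1}=Dx_k-\alpha g(x_k)$, with $D$ invertible and $g$ definable and $C^1$. For all but finitely many $\alpha$ and almost all $x_0$, convergence to $\bar x$ forces the spectral radius bound $\rho(D-\alpha\jac g(\bar x))\le1$. They leave open the extension beyond the smooth deterministic setting.

Subsampling changes the nature of the problem. The Jacobians of different mini-batches generally have no common unstable subspace. With a constant step size they are not small perturbations of their mean. A direction that expands for a long time may then contract for a long time, and the Hadamard--Perron theorem no longer applies.

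We treat all sampling rules at once by considering
\begin{equation}\label{eq:rec}
x_{k+1}=G_k(x_k)=D_kx_k-\alpha g_k(x_k),\qquad g_k=g(\cdot,p_k),\qquad k=0,1,2,\dots
\end{equation}
Here the $D_k\in\RR^{m\times m}$ are invertible, $g:\RR^m\times\RR^\ell\to\RR^m$ is definable (see Section~\ref{sec:def}), and $(p_k)$ is any sequence. The parameter $p_k$ may encode a mini-batch or a schedule of hyperparameters. We do not assume that $g$ is continuous, so it may be the output of backpropagation in a ReLU network. The role of the spectral radius is played by the \emph{Lyapunov exponent of the run},
\[
\chi(x_0)=\limsup_{k\to\infty}\frac1k\log\big\|\jac G_{k-1}(x_{k-1})\cdots\jac G_0(x_0)\big\|.
\]

\begin{theorem}[Convergent runs have nonpositive exponent]\label{th:intro}
Fix a finite list of pairs, each made of an invertible matrix and a definable map. For all but finitely many $\alpha>0$, for \emph{every} sequence $(D_k,g_k)$ from the list, and for all $x_0$ outside a set of Hausdorff dimension at most $m-1$, the exponent $\chi(x_0)$ is well defined and the following holds. If $(x_k)$ converges to a point near which the maps of the list are $C^1$, then $\chi(x_0)\le0$.
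\end{theorem}

For a list with one element, the conclusion gives the spectral radius bound of \cite{blp} (Proposition~\ref{prop:det}). To see what it says with several elements, take stochastic gradient descent (SGD) in dimension one, with the loss $f_i$ used with frequency $\pi_i$. The conclusion becomes
\[
\prod_i|1-\alpha f_i''(\bar x)|^{\pi_i}\le1.
\]
Some curvatures may exceed $2/\alpha$, provided that the others compensate. In higher dimension the factors do not commute and the constraint bears on their ordered product. We call this \emph{Lyapunov exponent filtering}. Fubini's theorem gives the following probabilistic form.

\begin{theorem}[Expansion and nonconvergence]\label{th:prob}
In the setting of Theorem~\ref{th:intro}, draw the sequence of updates from any law, and draw $x_0$ independently from a density. For all but finitely many $\alpha$, the probability that $\chi(x_0)>0$ and that $(x_k)$ converges to a point near which the maps are $C^1$ is zero.
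\end{theorem}

Section~\ref{sec:main} contains the general statement. Section~\ref{sec:app} converts it into conditions on the Hessians at the limit, for SGD, heavy ball, Nesterov's method and unnormalized sharpness-aware minimization (USAM). It also treats runs for which the noise does not vanish at the solution.

\subsection{Related work}

Table~\ref{tab} lists the closest avoidance theorems.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{>{\raggedright\arraybackslash}p{.17\textwidth}>{\raggedright\arraybackslash}p{.21\textwidth}>{\raggedright\arraybackslash}p{.32\textwidth}>{\raggedright\arraybackslash}p{.18\textwidth}}
\hline
\textbf{Work}&\textbf{Updates}&\textbf{Main assumptions}&\textbf{Exceptional set}\\\hline
Bolte, Le, Pauwels \cite{blp}&One map&Definable, $C^1$ everywhere&Countably many hypersurfaces\\
Mu\c{s}at, Boumal \cite{mb1}&One map, or a stabilized line search&$C^1$ near fixed points, preimages of null sets are null&Null\\
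Mu\c{s}at, Boumal \cite{mb2}&A sequence of maps&One invariant splitting for all steps, preimages of null sets are null&Null\\
Qiu et al.\ \cite{qiu}&Stochastic, including reshuffling&Vanishing steps, invertible updates&Null\\
Chemnitz, Engel \cite{ce}&Constant-step SGD, i.i.d.\ samples&Smooth scalar regression, independent gradients, irreducibility&Null\\\hline
This paper&Any sequence from a definable family&First-order regularity at the limit&Dimension $\le m-1$\\\hline
\end{tabular}
\caption{Avoidance of unstable limits. The notion of instability depends on the row; ours is $\chi>0$.}\label{tab}
\end{table}

Saddle avoidance results such as \cite{lee,pp} rest on the center-stable manifold theorem \cite{hps}. The non-autonomous version in \cite{mb2} requires all linearizations to preserve one splitting and to expand its unstable part at each step. The authors point out that, without a common splitting, instability of each individual map is not enough \cite[Remark 2.7]{mb2}. We show that for definable updates, exponential growth of the product along the run is enough. Our results are uninformative for vanishing steps, which are treated in \cite{mb2,qiu}.

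Lyapunov exponents were used as a stability criterion for SGD in \cite{ziyin,ce}. Chemnitz and Engel \cite{ce} proved that the sign of the exponent decides which points of a nondegenerate manifold of interpolating minimizers can be reached; Section~\ref{sec:random} gives a detailed comparison. That generic runs miss the points of nonsmoothness is known in several settings \cite{bp,bhs,cg}. Our Lemma~\ref{lem:step} is of this kind.

Our method comes from smooth dynamics. Yomdin \cite{yomdin} proved that the local volume growth of a $C^\infty$ map is zero, which fails for general $C^r$ maps. Burguet \cite{burguet} used Yomdin's method to bound the Lyapunov exponents of Lebesgue typical points of a $C^\infty$ map by an entropy. The idea of bounding typical exponents by local volume growth is taken from there. The new ingredients are an estimate for definable maps that needs no derivative beyond the first, and the optimal bound on the dimension. We use one-variable devices from the Yomdin--Gromov parametrization lemma \cite{gromov,pw,bn}, and a variant of the quasi-norms of free-knot spline approximation \cite{devore}.

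\section{Large step analysis of time-dependent iterative methods}\label{sec:main}

We write $\lip(h;B)$ for the Lipschitz constant of $h$ on $B$, and $\lip h$ when $B=\RR^m$.

\begin{definition}
An initialization $x_0$ is \emph{nonsingular} if, for every $k$, the map $G_k$ is $C^1$ near $x_k$ and $\jac G_k(x_k)$ is invertible. A point $\bar x$ is \emph{regular} if the matrices $A_k=\jac G_k(\bar x)$ exist, form a bounded sequence, and satisfy
\[
\lim_{r\to0}\ \sup_k\ \lip\big(G_k-A_k;B(\bar x,r)\big)=0.
\]
\end{definition}

For finitely many updates, regularity means strict differentiability at the single point $\bar x$. It holds if the updates are $C^1$ near $\bar x$. The matrices $A_k$ may be singular.

\begin{theorem}[General version of Theorems~\ref{th:intro} and \ref{th:prob}]\label{th:main}
For the recursion \eqref{eq:rec}, there is a set $\Lambda\subset(0,\infty)$ with countable complement such that, for every $\alpha\in\Lambda$, the set
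\[
W_\alpha=\{x_0\text{ singular}\}\cup\{x_0\text{ nonsingular}:\ (x_k)\text{ converges to a regular point and }\chi(x_0)>0\}
\]
has Hausdorff dimension at most $m-1$. If the pairs $(D_k,g_k)$ belong to a given finite list, then $\Lambda$ can be chosen with finite complement and depending only on the list.
\end{theorem}

Appendix~\ref{app:ex} shows that the statement is sharp in four respects.
\begin{itemize}
\item Even with two $C^1$ semialgebraic updates, $W_\alpha$ may have dimension $m-1$ and not be contained in a countable union of $C^1$ hypersurfaces (Example~\ref{ex:cantor}).
\item Definability cannot be dropped, even for analytic updates and a conclusion in measure (Example~\ref{ex:sin}). For a single $C^1$ map it can be dropped \cite{mb1}.
\item For general schedules, the Jacobians in $\chi$ cannot be evaluated at $\bar x$ instead of $x_k$ (Example~\ref{ex:frozen}).
\item Regularity of the limit cannot be weakened to Lipschitz continuity (Example~\ref{ex:lip}).
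\end{itemize}

\subsection{A local estimate without invariant splitting}

For $s\in(0,1)$, consider the Hausdorff content
\[
\cH_s(E)=\inf\Big\{\sum_i(\operatorname{diam}U_i)^{m-1+s}:\ E\subset\bigcup_iU_i\Big\}.
\]
It is countably subadditive, and Lipschitz maps preserve its null sets. A set has dimension at most $m-1$ if and only if it is $\cH_s$-null for every $s$. All cubes below have sides parallel to the axes.

\begin{theorem}[Expansion with confinement is exponentially rare]\label{th:local}
Let $\cF$ be a definable family of maps $\RR^m\to\RR^m$, let $L\ge1$, and let $c,s\in(0,1)$. There are $\varepsilon,C>0$ with the following property. Suppose that
\[
F_k(x)=A_kx+h_k(x),\qquad\|A_k\|\le L,\qquad h_k\in\cF,\qquad\lip h_k\le\varepsilon,
\]
and set $\Psi_n=F_{n-1}\circ\dots\circ F_0$. Then for every unit cube $\Omega$, every $y\in\RR^m$ and every $n\ge1$,
\[
\cH_s\big\{x\in\Omega:\ |\Psi_n(x)-y|\le1,\ \jac\Psi_n(x)\text{ exists},\ \|\jac\Psi_n(x)\|\ge m(2L)^{cn}\big\}\le C(2L)^{-csn/2}.
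\]
\end{theorem}

As in the Hadamard--Perron theorem, the maps are small Lipschitz perturbations of linear ones. Here the linear parts are only required to be bounded. The proof is in Appendix~\ref{app:local}.

\subsection{Definable families and generic step sizes}\label{sec:def}

We fix an o-minimal structure on the real field; see \cite{coste,vdm}. One such structure contains the semialgebraic maps, the exponential and the logarithm, and hence the usual losses of neural networks. A \emph{definable family} is a set of maps $\{h(\cdot,p)\}_p$ with $h$ jointly definable. Any finite list of definable maps is such a family.

We use the following standard facts.
\begin{itemize}
\item Sets and maps described by first-order formulas from definable ones are definable. Definable sets are Borel.
\item A definable subset of $\RR^m$ with empty interior is a finite union of $C^1$ submanifolds of dimension at most $m-1$. A definable map is $C^1$ outside a closed set of this kind.
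\item For each $R$, a definable function of one variable is $C^R$ and monotone on each component of the complement of a finite set. In a definable family, the size of this set is uniformly bounded.
\item A definable family of nonempty sets admits a definable selection.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $D$ be invertible and let $g:\RR^m\to\RR^m$ be definable. For all but finitely many $\alpha>0$, the map $G=D-\alpha g$ is a local $C^1$ diffeomorphism outside a closed definable set with empty interior. For such $\alpha$, preimages under $G$ of $\cH_s$-null sets are $\cH_s$-null.
\end{lemma}

\begin{remark}
This lemma plays the role of the globalization lemma of \cite{blp}, without continuity of $g$. It also shows that the preimage of a $C^1$ hypersurface lies in countably many hypersurfaces. For a single map and for limits near which it is $C^1$, the argument of \cite{blp} therefore still gives their finer description of the exceptional set.
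\end{remark}

\subsection{Sketch of proof of Theorem~\ref{th:main} and remarks}

Near a regular point, the updates are small Lipschitz perturbations of bounded linear maps. The bound in Theorem~\ref{th:local} is summable in $n$, so the points that stay confined and expand exponentially form an $\cH_s$-null set. Countably many balls suffice, and Lemma~\ref{lem:step} brings these null sets back to time zero. Appendix~\ref{app:main} gives the details.

The main work is in Theorem~\ref{th:local}. The image of a segment can be long and confined only if it folds many times. Definability alone limits the folds created by one map, but a constant factor per step would still allow exponentially many. We use the smallness of the nonlinearity through a quantity $[\gamma]$, which measures how many polynomial pieces are needed to approximate a curve $\gamma$ at every precision. For an exponent $\kappa>0$ that can be taken arbitrarily small, it satisfies
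\[
[\gamma_1+\gamma_2]\le[\gamma_1]+[\gamma_2],\qquad[A\gamma]\le\|A\|^\kappa[\gamma],\qquad[h\circ\gamma]\le C(\lip h)^\kappa[\gamma]\quad(h\in\cF).
\]
The constant $C$ may be very large, but it multiplies only the nonlinear part. One step thus costs a factor $L^\kappa+C\varepsilon^\kappa$, which is close to $1$ if we choose first $\kappa$ and then $\varepsilon$ small. This bounds the confined length of the image of a segment. Applying the length bound to difference quotients of $\Psi_n$, together with the Poincar\'e inequality, gives the bound on the content.

\section{Applications to optimization algorithms and exponent filtering}\label{sec:app}

We now pass from the exponent of the run to quantities computed at the limit. Proofs are in Appendix~\ref{app:exp}.

\subsection{Deterministic and cyclic methods}

\begin{proposition}[Eigenvalue filtering]\label{prop:det}
Let $\alpha\in\Lambda$ and $x_0\notin W_\alpha$, and suppose that $(x_k)$ converges to a regular point $\bar x$. Put $A_k=\jac G_k(\bar x)$. If, for some $q\ge1$, the products $A_{nq+q-1}\cdots A_{nq}$ converge to a matrix $M$ as $n\to\infty$, then $\rho(M)\le1$.
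\end{proposition}

\emph{Constant updates:} this is \cite[Theorem 1.1]{blp}, with smoothness needed only at the limit. For example, full-batch training of a ReLU network generically satisfies $0\preceq\nabla^2f(\bar x)\preceq(2/\alpha)I$ at a limit where no preactivation vanishes.

\emph{Cyclic schedules:} for gradient descent with steps $\alpha p_1,\dots,\alpha p_q$ repeated periodically, every eigenvalue $\mu$ of $\nabla^2f(\bar x)$ satisfies $\prod_i|1-\alpha p_i\mu|\le1$.

\subsection{Independent sampling and random reshuffling}\label{sec:random}

Fix a finite list of updates and an integer $q\ge1$. Let each of $F_1,\dots,F_N$ be a composition of $q$ updates from the list. Suppose that $y_n=x_{nq}$ evolves by
\[
y_{n+1}=F_{\xi_n}(y_n),
\]
where the $\xi_n$ are i.i.d.\ with $\PP(\xi_n=i)=\pi_i>0$, and $x_0$ is drawn independently from a density. Independent mini-batches correspond to $q=1$. For random reshuffling, $F_i$ is a pass through the data in the $i$-th order.

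Almost surely, a regular limit $\bar x$ is fixed by all the updates in use, since each occurs infinitely often. Put $A_i=\jac F_i(\bar x)$ and
\[
\lambda(\bar x)=\lim_{n\to\infty}\frac1n\EE\log\|A^{(n)}\|.
\]
Here $A^{(n)}$ is a product of $n$ independent factors, each equal to $A_i$ with probability $\pi_i$, and $\bar x$ is held fixed in the expectation. Thus $\lambda(\bar x)$ depends on the point and not on the run.

\begin{theorem}[Exponent filtering at equilibrium]\label{th:iid}
For all but finitely many $\alpha$, the following holds almost surely. Suppose that $(x_k)$ converges to a regular point $\bar x$ at which the $A_i$ are invertible. Then $\lambda(\bar x)\le0$ as soon as one of these conditions holds:
\begin{enumerate}
\item[(a)] the $A_i$ have no common invariant subspace strictly between $K=\bigcap_i\ker(A_i-I)$ and $\RR^m$;
\item[(b)] $\max_i\|\jac F_i(y_n)-A_i\|=o(n^{-M})$ for every $M>0$.
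\end{enumerate}
\end{theorem}

Condition (a) allows arbitrarily slow convergence. Condition (b) requires no irreducibility. It holds when the run converges linearly and the Jacobians are H\"older continuous near $\bar x$.

Let $q=1$ and let the limit be a common critical point of the mini-batch losses, with Hessians $H_i$. For momentum $\beta\in(0,1)$ and USAM radius $\zeta$, the matrices $A_i$ are
\[
\begin{array}{llll}
\text{SGD:}&I-\alpha H_i,&\text{heavy ball:}&\begin{pmatrix}(1+\beta)I-\alpha H_i&-\beta I\\I&0\end{pmatrix},\\[12pt]
\text{USAM:}&I-\alpha H_i(I+\zeta H_i),\quad&\text{Nesterov:}&\begin{pmatrix}(1+\beta)(I-\alpha H_i)&-\beta(I-\alpha H_i)\\I&0\end{pmatrix}.
\end{array}
\]

\emph{Interpolating regression:} for SGD on $f_i=\frac12r_i^2$ with $r_i(\bar x)=0$, we have $A_i=I-\alpha a_ia_i^\top$, where $a_i=\nabla r_i(\bar x)$. Join $i$ and $j$ when $\langle a_i,a_j\rangle\ne0$, and suppose that this graph is connected. An invariant subspace strictly containing $K$ contains some $a_i$, hence all of them, so (a) holds. Invertibility means $\alpha|a_i|^2\ne1$.

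The instability theorem of Chemnitz and Engel \cite{ce} for SGD makes these two assumptions as well. It further requires a globally smooth model, linear independence of the $a_i$ at every interpolating point, $\alpha|a_i|^2\ne2$, and that preimages of null sets be null. For definable models and generic $\alpha$, Theorem~\ref{th:iid} needs none of these. In particular, it covers singular sets of minimizers. On the other hand, \cite{ce} does not assume definability and also proves a converse when the exponent normal to the minimizers is negative.

\subsection{Runs with persistent noise}

Without interpolation, SGD with a constant step generally does not converge to a point. It may still forget its initialization, by approaching a trajectory that depends only on the mini-batches. The same filter applies.

\begin{proposition}[Filtering along a reference trajectory]\label{prop:track}
Suppose that the pairs $(D_k,g_k)$ belong to a finite list and that the $g_k$ are $C^1$. For all but finitely many $\alpha$ and every bounded sequence $(c_k)$, the set of $x_0$ such that $x_k-c_k\to0$ and $\chi(x_0)>0$ has Hausdorff dimension at most $m-1$.
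\end{proposition}

\section{Conclusion}

For definable optimizers, convergence to a regular point generically rules out exponential sensitivity to the initialization, whatever the order of the updates. Eigenvalue filtering is the autonomous case of this fact. Two questions remain. We have not determined whether the extra hypotheses of Theorem~\ref{th:iid} can be removed under independent sampling. Limits lying on a kink are also not covered, and Example~\ref{ex:lip} shows that a result there must use more than definability and Lipschitz continuity.

\appendix

\section{Examples supporting the main text}\label{app:ex}

Each example works for a set of step sizes of positive measure, so it cannot be avoided by another choice of $\Lambda$.

\begin{example}[Hypersurfaces do not suffice]\label{ex:cantor}
Let $\alpha>1$. On $\RR^2$, set $t_{k+1}=(t_k+\alpha)/2$ and
\[
v_{k+1}=\begin{cases}v_k-\alpha(v_k/t_k+v_k^2)&\text{if }k=k_j:=4^j\text{ for some }j\ge1,\\4v_k&\text{otherwise.}\end{cases}
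\]
Replace $1/t$ by $2-t$ for $t<1$. Both updates are then $C^1$, semialgebraic, and of the form \eqref{eq:rec}.

Fix $t_0\in[2\alpha,3\alpha]$. Then $u_j=1-\alpha/t_{k_j}$ lies in $[2^{-k_j-1},2^{1-k_j}]$. From time $k_j$ to time $k_{j+1}$, the variable $z=\alpha v$ undergoes the map $z\mapsto4^{3k_j-1}z(u_j-z)$. Let $I_j=[-2u_j,2u_j]$. Since $4^{1-3k_j}\cdot2u_{j+1}\le u_j^2/8$, this map sends two disjoint closed subintervals of $I_j$ onto $I_{j+1}$. On them $|u_j-2z|\ge u_j/2$, so its derivative has modulus at least $2^{5k_j-4}$.

By compactness, every infinite sequence of choices of subintervals is realized by some $v_0$. These runs converge to $(\alpha,0)$ and have $\chi>0$. Hence $W_\alpha$ meets each line $\{t=t_0\}$, $t_0\in[2\alpha,3\alpha]$, in an uncountable set. By Sard's theorem, a countable union of $C^1$ curves meets almost every such line in a countable set.
\end{example}

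\begin{example}[Definability is needed]\label{ex:sin}
On $\RR$, let $G_k(x)=2x$, except at the times $k=j^2$ with $j\ge2$, where
\[
G_{j^2}(x)=r_jx-\alpha j^{-1}r_j\sin(x/r_j),\qquad0<r_j\le16^{-j}.
\]
The origin is regular, because $\lip(G_{j^2}-G_{j^2}'(0))\le2\alpha/j$ and each map is $C^1$. Every run converges to $0$, because $|x_k|\le4^{-j}(|x_{j^2}|+\alpha)$ for $j^2<k\le(j+1)^2$.

Let $(\alpha,x_0)$ be uniform in $[1,2]^2$, and choose the $r_j$ inductively. Each iterate is a nonconstant analytic function of $x_0$. So the run is almost surely nonsingular, and $x_{j^2}$ has a density that does not depend on $r_j$. By the Riemann--Lebesgue lemma, $x_{j^2}/r$ equidistributes modulo $\pi$ as $r\to0$. We may thus choose $r_j$ with $\PP(|\cos(x_{j^2}/r_j)|\le j^{-2})\le j^{-2}$. By Borel--Cantelli, almost surely $j^{-3}/2\le|G_{j^2}'(x_{j^2})|\le1$ for large $j$. Hence $\chi=\log2$ almost surely.
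\end{example}

\begin{example}[The Jacobians must follow the run]\label{ex:frozen}
In the previous example take $\alpha\ge1$ and $r_j=16^{-j}$, and replace $\sin y$ by $y/\sqrt{1+y^2}$. The family is now semialgebraic. Every run still converges to the regular fixed point $0$, although $k^{-1}\log|G_{k-1}'(0)\cdots G_0'(0)|\to\log2$.
\end{example}

\begin{example}[Lipschitz continuity does not suffice]\label{ex:lip}
On $\mathbb C\simeq\RR^2$, let $G(z)=z/100+\alpha z^2/|z|$ and $G(0)=0$, with $\alpha\in[0.8,0.9]$. This map is Lipschitz and semialgebraic, and $0<|G(z)|\le0.91|z|$ for $z\ne0$. The Jacobian of $z^2/|z|$ has singular values $1$ and $2$, so $|\det\jac G|\ge0.79\cdot1.59>1$ away from $0$. Every nonzero initialization converges to $0$ and has $\chi>0$.
\end{example}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $U$ be the open set of points near which $g$ is $C^1$, and let $Z_\alpha=\{x\in U:\det(D-\alpha\jac g(x))=0\}$. The set $E$ of $\alpha>0$ for which $Z_\alpha$ has nonempty interior is definable. Since $D$ is invertible, each rational point belongs to $Z_\alpha$ for at most $m$ values of $\alpha$. Hence $E$ is countable, and therefore finite.

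For $\alpha\notin E$, the set $Z=Z_\alpha\cup(\RR^m\setminus U)$ is closed and definable with empty interior, and $G$ is a local $C^1$ diffeomorphism outside it. For any $S$, the set $G^{-1}(S)$ is covered by $Z$ and countably many Lipschitz images of subsets of $S$. Since $\cH_s(Z)=0$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Lambda$ consist of the $\alpha$ allowed by Lemma~\ref{lem:step} for every pair $(D_k,g_k)$, or for every pair of the given list. Fix $\alpha\in\Lambda$ and $s\in(0,1)$, and write $\Phi_k=G_{k-1}\circ\dots\circ G_0$. By the lemma, preimages under $\Phi_k$ of $\cH_s$-null sets are null, and the singular initializations form a null set.

Let $\cF$ be the definable family of the maps
\[
x\mapsto(D-A)\proj_B(x)-\alpha g(\proj_B(x),p),
\]
indexed by two matrices $D,A$, a parameter $p$ and a closed ball $B$. Consider the countably many quadruples $(L,c,B,k_0)$, where $L\ge1$ and $k_0\ge0$ are integers, $c\in(0,1)$ is rational, and $B$ is a closed ball with rational center and rational radius at most $1/2$. Let $\varepsilon$ be given by Theorem~\ref{th:local} for $\cF,L,c,s$; it does not depend on $B$. Call the quadruple \emph{admissible} if there are matrices $A_k$ with $\|A_k\|\le L$ and $\lip(G_k-A_k;B)\le\varepsilon$ for all $k$.

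For each admissible quadruple, fix such matrices and put
\[
F_k=A_k+(G_k-A_k)\circ\proj_B,\qquad\Psi_n=F_{k_0+n-1}\circ\dots\circ F_{k_0}.
\]
Then $F_k=G_k$ on $B$, and Theorem~\ref{th:local} applies because $\proj_B$ is $1$-Lipschitz. Let $S$ be the set of $z\in B$ such that, for infinitely many $n$, we have $\Psi_n(z)\in B$ and $\jac\Psi_n(z)$ exists with norm at least $m(2L)^{cn}$. For every $n_0$,
\[
\cH_s(S)\le C\sum_{n\ge n_0}(2L)^{-csn/2},
\]
so $\cH_s(S)=0$.

Now let $x_0$ be nonsingular, with $\chi(x_0)>0$ and $x_k\to\bar x$ regular. Choose $L\ge\sup_k\|\jac G_k(\bar x)\|$, and then $c$ with $c\log(2L)<\chi(x_0)$. By regularity there is an admissible quadruple $(L,c,B,k_0)$ such that $x_k$ is interior to $B$ for all $k\ge k_0$. For each $n$ we have $\Phi_{k_0+n}=\Psi_n\circ\Phi_{k_0}$ near $x_0$, so
\[
\|\jac\Phi_{k_0+n}(x_0)\|\le\|\jac\Psi_n(x_{k_0})\|\,\|\jac\Phi_{k_0}(x_0)\|.
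\]
It follows that $x_0\in\Phi_{k_0}^{-1}(S)$. Thus $W_\alpha$ is covered by countably many $\cH_s$-null sets. As $s$ is arbitrary, its dimension is at most $m-1$.
\end{proof}

Theorem~\ref{th:intro} is a special case. For a finite list, the set of pairs made of a sequence of indices and a point of the corresponding $W_\alpha$ is Borel. Fubini's theorem shows that $x_0\notin W_\alpha$ almost surely, which proves Theorem~\ref{th:prob}.

\section{Proof of Theorem~\ref{th:local}}\label{app:local}

Throughout this appendix,
\[
a=\frac{cs}{24},\qquad\kappa=\frac a{1+a},\qquad R=\lceil4/a\rceil.
\]
Polynomials have one variable and degree at most $R$, and may be vector valued. A partition is a finite decomposition into nondegenerate closed intervals with disjoint interiors. Constants $C$ may change from line to line. They depend only on $m,c,s$ and on the definable family under consideration. We use Markov's inequality for a polynomial $P$ on an interval $I$:
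\begin{equation}\label{eq:markov}
\sup_I|P'|\le2R^2|I|^{-1}\sup_I|P|.
\end{equation}

\subsection{The complexity of a curve}

Let $\gamma:[0,1]\to\RR^d$ be continuous and let $\delta>0$. Set $\cN(\gamma,\delta)=0$ if $\gamma$ is uniformly within $\delta$ of a constant. Otherwise, let $\cN(\gamma,\delta)$ be the least size of a partition of $[0,1]$ such that, on each of its intervals, $\gamma$ is within $\delta$ of a polynomial. Define
\[
[\gamma]=\inf\{\beta\ge0:\ \cN(\gamma,\delta)\le\beta(\beta/\delta)^a\text{ for all }\delta>0\}.
\]
The infimum is attained when it is finite, and it is zero only for constant curves. The inequality $[\gamma]\le T^\kappa$ is equivalent to $\cN(\gamma,\delta)\le(T/\delta)^a$ for all $\delta$. A \emph{unit segment} $\sigma(t)=x+te$, with $|e|=1$, has $[\sigma]\le1$.

\begin{lemma}\label{lem:add}
We have $[\gamma_1+\gamma_2]\le[\gamma_1]+[\gamma_2]$, and $[A\gamma+y]\le\|A\|^\kappa[\gamma]$ for every matrix $A$ and vector $y$.
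\end{lemma}

\begin{proof}
Common refinement gives $\cN(\gamma_1+\gamma_2,\delta_1+\delta_2)\le\cN(\gamma_1,\delta_1)+\cN(\gamma_2,\delta_2)$. We may assume that $\beta_i=[\gamma_i]\in(0,\infty)$. With $\beta=\beta_1+\beta_2$ and $\delta_i=\delta\beta_i/\beta$, the right side is at most $\beta(\beta/\delta)^a$. The second claim follows from $\cN(A\gamma+y,\delta)\le\cN(\gamma,\delta/\|A\|)$ for $A\ne0$.
\end{proof}

The next lemma is classical \cite{gromov,pw}.

\begin{lemma}\label{lem:one}
Let $u:[0,1]\to\RR^m$ range over a definable family, with $|u|\le M$. There is a set $\Sigma\supset\{0,1\}$ of at most $C$ points outside which $u$ is $C^R$ and $|u^{(j)}(t)|\le CM\dist(t,\Sigma)^{-j}$ for $0\le j\le R$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $u$. Choose $\Sigma$ so that $u,\dots,u^{(R)}$ are continuous and monotone on each complementary interval. Let $d=\dist(t,\Sigma)$ and $j<R$. On one of the intervals $[t-d/2,t]$ and $[t,t+d/2]$, the function $u^{(j+1)}$ has modulus at least $|u^{(j+1)}(t)|$. The mean value theorem gives $|u^{(j+1)}(t)|\,d/2\le2\sup_{|t'-t|\le d/2}|u^{(j)}(t')|$. The claim follows by induction on $j$.
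\end{proof}

We next approximate all the curves of a tube by one piecewise polynomial, in Lipschitz seminorm. The device of selecting a curve on which a partial derivative is nearly maximal is borrowed from proofs of the parametrization lemma \cite{pw,bn}.

\begin{lemma}\label{lem:tube}
Let $\mathbb B$ be the closed unit ball of $\RR^m$, and let $\Theta:[0,1]\times\mathbb B\to\RR^m$ range over a definable family. Suppose that $\Theta(t,w)$ is $M$-Lipschitz in $t$, with $M\ge2$, and $1$-Lipschitz in $w$. Then there are a partition of $[0,1]$ into at most $CM^{a/2}$ intervals $J$, and polynomials $Q_J$, such that $\Theta(\cdot,w)-Q_J$ is $|J|^{-1}$-Lipschitz on $J$ for every $w\in\mathbb B$.
\end{lemma}

\begin{proof}
Write $\Theta(t,w)=\phi(t)+H(t,w)$ with $\phi=\Theta(\cdot,0)$. Then $|H|\le1$, and $H$ is $1$-Lipschitz in $w$. Let $U$ be the set of interior points of $[0,1]\times\mathbb B$ near which $H$ is $C^1$. It has full measure, and its fiber $U_t$ is nonempty except for at most $C$ values of $t$. When $U_t\ne\emptyset$, put
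\[
\mu(t)=\sup_{w\in U_t}|\partial_tH(t,w)|\le2M,
\]
and choose $w(t)\in U_t$ with $|\partial_tH(t,w(t))|\ge\mu(t)/2$. This choice can be made definably in $t$ and in the parameter of the family. Put $z(t)=H(t,w(t))$.

The functions $w$ and $z$ are bounded by $1$, and $\phi'$ is bounded by $M$. Extend them by zero where they are undefined, and apply Lemma~\ref{lem:one} to each. Let $\Sigma$ be the union of the three resulting sets and of the points where the functions were undefined, so that $\#\Sigma\le C$. The chain rule gives, for $t\notin\Sigma$,
\begin{equation}\label{eq:whitney}
\mu(t)\le2(|z'(t)|+|w'(t)|)\le\frac C{\dist(t,\Sigma)},\qquad|\phi^{(R+1)}(t)|\le\frac{CM}{\dist(t,\Sigma)^R}.
\end{equation}
On an interval at distance $d>0$ from $\Sigma$, the map $H(\cdot,w)$ is therefore $C/d$-Lipschitz. This holds for almost every $w$ by Fubini's theorem, and then for every $w$ by continuity.

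Cut $[0,1]$ at the points of $\Sigma$ and at the midpoints between consecutive ones. Cut each resulting interval at the distances $2^i/M$, $i\ge0$, from its endpoint in $\Sigma$. This yields at most $C\log M$ intervals $I$, each satisfying $|I|\le1/M$ or $|I|\le d:=\dist(I,\Sigma)$.

In the first case, keep $J=I$ and take $Q_J=0$. In the second, cut $I$ into $n$ equal intervals $J$, and let $Q_J$ be the Taylor polynomial of $\phi$ of degree $R$ at a point of $J$. By \eqref{eq:whitney}, the Lipschitz constant of $\Theta(\cdot,w)-Q_J$ on $J$ is at most
\[
\frac Cd+CM\Big(\frac{|J|}d\Big)^R\le\frac1{|J|}\Big(\frac Cn+\frac{CM}{n^R}\Big).
\]
This is at most $1/|J|$ for $n=\lceil C'M^{1/R}\rceil$ with $C'$ large. The total number of intervals is at most $CM^{1/R}\log M\le CM^{a/2}$.
\end{proof}

\begin{proposition}[Composition inequality]\label{prop:comp}
For every definable family $\cF$ of maps $\RR^m\to\RR^m$ there is a constant $C_\cF$ such that
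\[
[h\circ\gamma]\le C_\cF(\lip h)^\kappa[\gamma]
\]
for all Lipschitz $h\in\cF$ and all continuous curves $\gamma$ in $\RR^m$ with $[\gamma]<\infty$.
\end{proposition}

\begin{proof}
Enlarge $\cF$ by its scalar multiples. By Lemma~\ref{lem:add} we may assume that $\lip h=1$. We may also assume that $\beta=[\gamma]>0$. Define $\delta_0$ by $\beta(\beta/\delta_0)^a=1/2$, and put $\delta_j=b^{-j}\delta_0$, with $b\ge3$ to be chosen. Then $\cN(\gamma,\delta_0)=0$ and $\cN(\gamma,\delta_j)\le b^{aj}$.

Call an interval $I$ \emph{$j$-good} if there are polynomials $P,Q$ such that
\begin{enumerate}
\item[(i)] $|\gamma-P|\le\delta_j$ on $I$;
\item[(ii)] for every $|w|\le3\delta_j$, the map $t\mapsto h(P(t)+w)-Q(t)$ is $3\delta_j/|I|$-Lipschitz on $I$.
\end{enumerate}
We show by induction that $[0,1]$ has a partition into at most $b^{a(j+1)}$ intervals that are $j$-good. For $j=0$, take the whole interval, a constant $P$, and $Q=0$.

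Given the partition at level $j$, refine it by a partition realizing $\cN(\gamma,\delta_{j+1})$ (the trivial one if this number is zero). We get at most $2b^{a(j+1)}$ intervals $I_1$. Each lies in a $j$-good interval with polynomials $P,Q$, and carries a polynomial $P_1$ with $|\gamma-P_1|\le\delta_{j+1}$. On $I_1$, the difference $e=P_1-P$ satisfies $|e|\le2\delta_j$, and $|e'|\le4R^2\delta_j/|I_1|$ by \eqref{eq:markov}. If $|w|\le3\delta_{j+1}$, then $|e(t)+w|\le3\delta_j$. By (ii) and $\lip h=1$, the map
\[
t\mapsto h(P_1(t)+w)-Q(t)=h\big(P(t)+e(t)+w\big)-Q(t)
\]
is thus $(3+4R^2)\delta_j/|I_1|$-Lipschitz on $I_1$.

Let $\iota:[0,1]\to I_1$ be the increasing affine bijection, and set
\[
\Theta(t,w)=\frac{h\big(P_1(\iota(t))+3\delta_{j+1}w\big)-Q(\iota(t))}{3\delta_{j+1}}.
\]
This map is $3R^2b$-Lipschitz in $t$ and $1$-Lipschitz in $w$ on $[0,1]\times\mathbb B$. It belongs to a definable family that depends only on $\cF$ and $R$, because $\delta_{j+1}$ and the coefficients of $P_1\circ\iota$ and $Q\circ\iota$ are merely parameters. Lemma~\ref{lem:tube} cuts $I_1$ into at most $C_1b^{a/2}$ intervals $\iota(J)$, with $C_1$ independent of $b$, $j$, $h$ and $\gamma$. Each is $(j+1)$-good, with the polynomials $P_1$ and $Q+3\delta_{j+1}Q_J\circ\iota^{-1}$. Choose $b$ so that $2C_1b^{a/2}\le b^a$. The new partition has at most $b^{a(j+2)}$ intervals, which completes the induction.

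On a $j$-good interval, $h\circ\gamma$ is within $4\delta_j$ of $Q$ plus a constant. Hence $\cN(h\circ\gamma,4\delta_j)\le b^{a(j+1)}$. For $\delta\ge\delta_0$ we have $\cN(h\circ\gamma,\delta)=0$. For $\delta<\delta_0$, take the least $j$ with $4\delta_j\le\delta$. Then $b^j<4b\delta_0/\delta$, so
\[
\cN(h\circ\gamma,\delta)\le(4b^2\delta_0/\delta)^a=2(4b^2)^a\,\beta(\beta/\delta)^a.
\]
This gives $[h\circ\gamma]\le2(4b^2)^a\beta$.
\end{proof}

\subsection{From complexity to Hausdorff content}

For $T\ge1$, call $\varphi:\RR^m\to\RR$ \emph{$T$-tame} if it is $T$-Lipschitz and $[\varphi\circ\sigma]\le T^\kappa$ for every unit segment $\sigma$. By Lemma~\ref{lem:add}, a linear combination of at most three translates of such a function, with coefficients of modulus at most $M\ge1$, is $3^{1/\kappa}MT$-tame.

\begin{lemma}\label{lem:var}
If $\varphi$ is $T$-tame, then $\int_{\Omega\cap\{|\varphi|\le3\}}|\nabla\varphi|\le CT^a$ for every unit cube $\Omega$.
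\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to bound $\int_{\{|\gamma|\le3\}}|\gamma'|$ for $\gamma=\varphi\circ\sigma$. For $j\ge0$, let $\gamma_j$ be a piecewise polynomial within $2^{-j}$ of $\gamma$, with at most $(2^jT)^a$ pieces. The difference $\gamma_{j+1}-\gamma_j$ is bounded by $2^{1-j}$ and has at most $2(2^{j+1}T)^a$ pieces. Its total variation, including jumps, is at most $CT^a2^{-j(1-a)}$. Summing, $\gamma-\gamma_0$ has total variation at most $CT^a$, so $\int|\gamma'-\gamma_0'|\le CT^a$.

Where $|\gamma|\le3$ we have $|\gamma_0|\le4$. A nonconstant polynomial takes each value at most $R$ times, so $\int_{\{|\gamma_0|\le4\}}|\gamma_0'|\le8RT^a$.
\end{proof}

The following is a standard capacity argument.

\begin{lemma}\label{lem:cap}
Let $\varphi,\psi$ be $T$-tame. If $\{x\in\Omega:|\varphi|<2,\ |\psi|>1\}$ has Lebesgue measure at most $\mu\in(0,1]$, then
\[
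\cH_s\{x\in\Omega:|\varphi|\le1,\ |\psi|\ge2\}\le CT^a\mu^s.
\]
\end{lemma}

\begin{proof}
Let $\theta(t)=\min(1,\max(0,t))$ and $u=\theta(2-|\varphi|)\,\theta(|\psi|-1)$. The function $u$ is Lipschitz and equals $1$ on the set to be covered. Also $\int_\Omega u\le\mu$, and $\int_\Omega|\nabla u|\le CT^a$ by Lemma~\ref{lem:var}. Choose $j_0\ge0$ with $2^{-j_0}\le\mu<2^{1-j_0}$.

Suppose that $u(x)=1$. Let $\Omega_j\ni x$ be nested dyadic subcubes of side $2^{-j}$, and let $u_j$ be the mean of $u$ on $\Omega_j$. Since $u_j\to1$, either $u_{j_0}\ge1/2$, or some $j\ge j_0$ satisfies
\[
|u_{j+1}-u_j|\ge\tfrac12(1-2^{-s/2})\,2^{-(j-j_0)s/2}.
\]
At most $2\mu2^{j_0m}$ cubes $\Omega_{j_0}$ satisfy the first alternative. The Poincar\'e inequality gives $|u_{j+1}-u_j|\le C2^{j(m-1)}\int_{\Omega_j}|\nabla u|$. So, for each $j$, at most $CT^a2^{j(m-1)}2^{(j-j_0)s/2}$ cubes $\Omega_j$ occur in the second. These cubes together cover $\{u=1\}\cap\Omega$, whose content is therefore at most
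\[
C\mu2^{j_0(1-s)}+CT^a\sum_{j\ge j_0}2^{-js}2^{(j-j_0)s/2}\le CT^a\mu^s.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:der}
If $\varphi$ is $T$-tame and $e$ is a coordinate vector, then
\[
\cH_s\{x\in\Omega:\ |\varphi(x)|\le1,\ \partial_e\varphi(x)\text{ exists},\ |\partial_e\varphi(x)|\ge T^c\}\le CT^{-cs/2}.
\]
\end{lemma}

\begin{proof}
Since $\cH_s(\Omega)\le C$, we may assume that $T$ exceeds a large constant. Put $\Delta_\tau\varphi(x)=(\varphi(x+\tau e)-\varphi(x))/\tau$ and $\tau_j=2^{-j}T^{-5}$.

\emph{The initial scale.} The function $\psi=4T^{-c}\Delta_{\tau_0}\varphi$ is $CT^6$-tame. If $|\varphi(x)|<2$, then $|\varphi|\le3$ on $[x,x+\tau_0e]$. Lemma~\ref{lem:var}, applied to translates of $\Omega$, gives $\int_{\Omega\cap\{|\varphi|<2\}}|\Delta_{\tau_0}\varphi|\le CT^a$. Hence $\{x\in\Omega:|\varphi|<2,\ |\psi|>1\}$ has measure at most $CT^{a-c}\le1$. By Lemma~\ref{lem:cap}, the set
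\[
E=\{x\in\Omega:|\varphi|\le1,\ |\Delta_{\tau_0}\varphi|\ge T^c/2\}
\]
satisfies $\cH_s(E)\le CT^{6a+(a-c)s}\le CT^{-cs/2}$.

\emph{The finer scales.} Let $0<\tau\le\tau_0$ and $\psi_\tau=\tau^{-1/4}(\Delta_\tau\varphi-\Delta_{\tau/2}\varphi)$. Since $CT\tau^{-5/4}\le\tau^{-2}$, this function is $\tau^{-2}$-tame. On a unit segment of $\Omega$ parallel to $e$, approximate $\varphi$ within $\tau^2$ by a piecewise polynomial with at most $(T/\tau^2)^a\le\tau^{-3a}$ pieces. Discard the pieces shorter than $\tau^{1/2}$, and the final portion of length $\tau$ of each other piece. The discarded length is at most $\tau^{1/2-3a}\le\tau^{1/4}$.

On a piece $I$ with $|I|\ge\tau^{1/2}$, the polynomial $P$ has oscillation at most $T|I|+2\tau^2\le3T|I|$. Applying \eqref{eq:markov} twice gives $|P''|\le CT\tau^{-1/2}$. At every point that was not discarded, using $T\le\tau^{-1/5}$,
\[
|\Delta_\tau\varphi-\Delta_{\tau/2}\varphi|\le4\tau+CT\tau^{1/2}\le4\tau+C\tau^{3/10}\le\tau^{1/4}.
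\]
By Fubini's theorem, $\{x\in\Omega:|\psi_\tau|>1\}$ has measure at most $\tau^{1/4}$. Apply Lemma~\ref{lem:cap} to the pair $(0,\psi_\tau)$. The set $E_\tau=\{x\in\Omega:|\psi_\tau|\ge2\}$ satisfies $\cH_s(E_\tau)\le C\tau^{s/4-2a}\le C\tau^{s/6}$. Therefore $\sum_j\cH_s(E_{\tau_j})\le CT^{-5s/6}$.

\emph{Conclusion.} If $\partial_e\varphi(x)$ exists and $x\in\Omega\setminus\bigcup_jE_{\tau_j}$, telescoping gives
\[
|\partial_e\varphi(x)-\Delta_{\tau_0}\varphi(x)|\le2\sum_j\tau_j^{1/4}\le T^c/2.
\]
So the set in the statement is contained in $E\cup\bigcup_jE_{\tau_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Choose $\varepsilon\in(0,L]$ with $L^\kappa+C_\cF\varepsilon^\kappa\le(2L)^\kappa$. Lemma~\ref{lem:add} and Proposition~\ref{prop:comp} give
\[
[F_k\circ\gamma]\le[A_k\gamma]+[h_k\circ\gamma]\le(2L)^\kappa[\gamma],
\]
and $\lip F_k\le2L$. Hence every coordinate of $\Psi_n-y$ is $T$-tame, with $T=(2L)^n$. A matrix of norm at least $mT^c$ has an entry of modulus at least $T^c$. It remains to apply Lemma~\ref{lem:der} to the $m^2$ entries of $\jac\Psi_n$.
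\end{proof}

\section{Details on exponent computation}\label{app:exp}

We use two observations about a nonsingular run converging to a regular point. First, $\jac G_k(x_k)-\jac G_k(\bar x)\to0$. Second, deleting finitely many initial factors does not change $\chi$, because they are invertible.

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Suppose that $\rho(M)>1$. Choose $1<b_1<b_2<\rho(M)$ such that no eigenvalue has modulus in $[b_1,b_2]$. There are an invariant splitting $\RR^m=E_1\oplus E_2$, with $E_2\ne0$, and norms such that $|Mv|\le b_1|v|$ on $E_1$ and $|Mu|\ge b_2|u|$ on $E_2$. Every matrix close enough to $M$ preserves the cone $\{v+u:|v|\le|u|\}$, and on this cone it multiplies $|u|$ by at least $(b_1+b_2)/2$. This applies to the products of the Jacobians along the run over all late periods. Hence $\chi(x_0)>0$, contradicting $x_0\notin W_\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
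Fix $\alpha$ allowed by Lemma~\ref{lem:step} for all pairs of the list. The sequence $x_k-c_k$ follows the maps $z\mapsto G_k(z+c_k)-c_{k+1}$. They are of the form \eqref{eq:rec}, with the translations as extra parameters. The conclusion of Lemma~\ref{lem:step} is invariant under translations. The origin is regular, by uniform continuity of the Jacobians on bounded sets. So the proof of Theorem~\ref{th:main} applies with this $\alpha$.
\end{proof}

For Theorem~\ref{th:iid} we use two results of Furstenberg and Kifer \cite{fk}. They concern i.i.d.\ products $A^{(n)}$ from a finite set of invertible matrices, with top exponent $\lambda$.
\begin{enumerate}
\item[(F1)] If the matrices have no common invariant subspace other than $0$ and the whole space, then for each $v\ne0$, almost surely $n^{-1}\log|A^{(n)}v|\to\lambda$.
\item[(F2)] If the matrices are simultaneously block triangular, then $\lambda$ is the largest of the top exponents of the diagonal blocks.
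\end{enumerate}

Put $J_n=\jac F_{\xi_n}(y_n)$. Since there are countably many finite words of updates, Lemma~\ref{lem:step} shows that almost surely all the $\jac F_i(y_n)$ exist and are invertible. By Appendix~\ref{app:main}, almost surely on the event of convergence to a regular point,
\begin{equation}\label{eq:chi}
J_n-A_{\xi_n}\to0,\qquad\limsup_n\frac1n\log\|J_{n-1}\cdots J_0\|\le0.
\end{equation}
The limit $\bar x$ depends on the whole sequence $(\xi_n)$, so we cannot condition on it and treat the $\xi_n$ as independent. In both proofs below, the almost sure events are constructed before $\bar x$ is specified.

\begin{proof}[Proof of Theorem~\ref{th:iid} under (a)]
We adapt the empirical measure argument of \cite{fk} to the compact space of complete flags $V=(V_1\subset\dots\subset V_m)$. Let $V^n$ be the image of a fixed flag under $J_{n-1}\cdots J_0$. It depends only on $x_0,\xi_0,\dots,\xi_{n-1}$. By the law of large numbers for bounded martingale differences, almost surely
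\[
\frac1n\sum_{k<n}(\mathbf 1_{\xi_k=i}-\pi_i)\,\psi(V^k)\to0
\]
for all $i$ and all $\psi$ in a countable dense set of continuous functions, hence for all continuous $\psi$.

Fix an outcome where this, \eqref{eq:chi} and the hypotheses of the theorem hold. Let $\nu$ be the limit of $n^{-1}\sum_{k<n}\delta_{V^k}$ along a subsequence. Since the $A_i$ are invertible, for every continuous function $\phi$ of an invertible matrix and a flag we have, along that subsequence,
\[
\frac1n\sum_{k<n}\phi(J_k,V^k)\to\sum_i\pi_i\int\phi(A_i,V)\,d\nu(V).
\]
Taking $\phi(A,V)=\psi(AV)-\psi(V)$ shows that $\nu$ is stationary for the $A_i$.

Let $\sigma_j(A,V)$ be the logarithm of the factor by which $A$ multiplies $j$-dimensional volume on $V_j$. It satisfies $\sigma_j(BA,V)=\sigma_j(B,AV)+\sigma_j(A,V)$ and $\sigma_j(A,V)\le j\log\|A\|$. Taking $\phi=\sigma_j$ and using \eqref{eq:chi} and stationarity, we obtain, for all $n$ and $j$,
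\begin{equation}\label{eq:flag}
\frac1n\int\EE\,\sigma_j(A^{(n)},V)\,d\nu=\sum_i\pi_i\int\sigma_j(A_i,V)\,d\nu\le0.
\end{equation}

Suppose that $\lambda=\lambda(\bar x)>0$. Then $K\ne\RR^m$. By (F2) the action on $\RR^m/K$ has top exponent $\lambda$, and by (a) it is irreducible. We show by induction that $V_j\subset K$ for $\nu$-almost every flag, starting from $V_0=0$.

Let $V_{j-1}\subset K$. If $V_j\subset K$, then $\sigma_j(A^{(n)},V)=0$. Otherwise a unit vector $v\in V_j$ orthogonal to $V_{j-1}$ lies outside $K$. As $A^{(n)}$ is the identity on $V_{j-1}$,
\[
\sigma_j(A^{(n)},V)=\log\dist(A^{(n)}v,V_{j-1})\ge\log\dist(A^{(n)}v,K)=n\lambda+o(n)
\]
almost surely, by (F1). The functions $n^{-1}\sigma_j(A^{(n)},V)$ are uniformly bounded. Fatou's lemma and \eqref{eq:flag} give $\lambda\,\nu(V_j\not\subset K)\le0$, which completes the induction. For $j=m$ this contradicts $K\ne\RR^m$.
\end{proof}

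For (b) we need a standard large deviation bound, whose proof we recall. Singular values are written $s_1\ge s_2\ge\cdots$.

\begin{lemma}\label{lem:ld}
For i.i.d.\ products from a finite set of invertible matrices, there are numbers $\lambda=\lambda_1\ge\dots\ge\lambda_m$ such that, for each $\eta>0$ and some $C$,
\[
\PP\big(|\log s_j(A^{(n)})-n\lambda_j|>\eta n\big)\le Ce^{-n/C}\quad\text{for all }n,j.
\]
\end{lemma}

\begin{proof}
Since $s_1\cdots s_j$ is the norm of the $j$-th exterior power, it suffices to treat $j=1$. For the upper tail, choose $l$ with $\EE\log\|A^{(l)}\|\le l(\lambda+\eta/2)$, and apply Hoeffding's inequality to blocks of length $l$.

For the lower tail, (F2) lets us pass to an irreducible diagonal block with exponent $\lambda$. There, $l^{-1}\EE\log|A^{(l)}v|\to\lambda$ uniformly over unit vectors $v$. Indeed, suppose that this fails along vectors $v_l$. The averages over $k<l$ of the laws of the direction of $A^{(k)}v_l$ then accumulate at a stationary measure whose mean one-step logarithmic growth differs from $\lambda$. This contradicts (F1), by stationarity and dominated convergence. Choose $l$ with $\EE\log|A^{(l)}v|\ge l(\lambda-\eta/2)$ for all unit $v$, and apply Azuma's inequality to blocks of length $l$.
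\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid} under (b)]
The statement is related to Ruelle's perturbation theorem \cite{ruelle}. Our last step is the avalanche principle of \cite{gs}, in a form that we prove directly.

\emph{Reduction to countably many classes.} Given $j\le m$, rationals $\beta>12\eta>0$ and an integer $C\ge1$, let $\cS$ be the set of $N$-tuples $B=(B_i)$ of operators on $\bigwedge^j\RR^m$ with the following property. For every $l\ge1$, with probability at least $1-Ce^{-l/C}$,
\begin{equation}\label{eq:class}
e^{(\beta-\eta)l}\le s_1(B^{(l)})\le e^{(\beta+\eta)l},\qquad s_2(B^{(l)})\le e^{(\beta-12\eta)l}.
\end{equation}
We set $s_2=0$ in dimension one. If $\lambda(\bar x)>0$, let $j$ be the multiplicity of $\lambda_1$ in Lemma~\ref{lem:ld}. Taking $\eta$ small and $\beta$ close to $j\lambda_1$, we see that $(\bigwedge^jA_i)_i$ belongs to one of these classes. It therefore suffices to fix a nonempty class $\cS$ and to show that, almost surely, (b) and $(\bigwedge^jA_i)_i\in\cS$ do not hold together.

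\emph{Approximation using only the past.} Put $l_n=\lceil2C\log(n+2)\rceil$, $t_0=0$ and $t_{n+1}=t_n+l_n$. Fix a dense sequence in $\cS$. Let $\widehat B_n$ be its first term whose distance to $(\bigwedge^j\jac F_i(y_{t_n}))_i$ is within $e^{-n}$ of the infimum over $\cS$. This tuple is independent of $(\xi_t)_{t\ge t_n}$. By Borel--Cantelli, almost surely for all large $n$, its products along the indices $\xi_{t_n},\xi_{t_n+1},\dots$ satisfy \eqref{eq:class} for both lengths $l=l_n$ and $l=l_n+l_{n+1}$.

Fix such an outcome, and suppose that (b) holds and $(\bigwedge^jA_i)_i\in\cS$. Then $\widehat B_n$ approaches this tuple faster than any power of $1/n$. Let $M_n=\bigwedge^j(J_{t_{n+1}-1}\cdots J_{t_n})$. A product of $O(\log n)$ bounded matrices is an $n^{O(1)}$-Lipschitz function of its factors. Hence $M_n$ and $M_{n+1}M_n$ differ by $o(1)$ from the two products above. For large $n$ they satisfy \eqref{eq:class} up to a factor $2$.

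\emph{Growth of the product.} Let $u_n,v_n$ be top left and right unit singular vectors of $M_n$. The sequence $l_{n+1}-l_n$ is nonnegative and bounded, so for some $c_0>0$ and all large $n$,
\[
\frac{M_n}{\|M_n\|}=u_nv_n^\top+O(e^{-11\eta l_n}),\qquad\frac{\|M_{n+1}M_n\|}{\|M_{n+1}\|\,\|M_n\|}\ge2c_0e^{-4\eta l_n}.
\]
It follows that $|\langle u_n,v_{n+1}\rangle|\ge c_0e^{-4\eta l_n}$ for large $n$. Let $z$ be a unit vector with $|\langle z,v_n\rangle|\ge e^{-5\eta l_n}$. For large $n$,
\[
|M_nz|\ge e^{(\beta-7\eta)l_n},\qquad z':=\frac{M_nz}{|M_nz|}=\pm u_n+O(e^{-6\eta l_n}),
\]
and therefore $|\langle z',v_{n+1}\rangle|\ge e^{-5\eta l_{n+1}}$. Starting from $z=v_{n_0}$ with $n_0$ large, induction gives
\[
\|M_n\cdots M_{n_0}\|\ge e^{(\beta-7\eta)(t_{n+1}-t_{n_0})}.
\]
Since $\|\bigwedge^jJ\|\le\|J\|^j$ and $\beta>7\eta$, this contradicts \eqref{eq:chi}.
\end{proof}

\end{document}
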